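# Polynomially Many Consistency Queries Barely Beat Coin Flipping in Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable transductive online learning when the concept class is available only through an oracle. The learner sees $T$ instances in advance and predicts their labels one at a time. For a class of VC dimension $d$, it is known that $T^{O(d)}$ yes/no consistency queries give $O(d\log T)$ mistakes, and that polynomially many calls to an exact empirical risk minimization (ERM) oracle give $O(\sqrt{dT})$ mistakes. We show that polynomially many consistency queries give almost nothing. With $Q\ge T^2$ queries, the optimal expected number of mistakes is $T/2-\widetilde\Theta(T\min\{1,(\log Q)/d\})$, where the hidden factor is $O(\log^2(T/d))$. In particular, every randomized learner with a polynomial query budget makes $(1/2-o(1))T$ mistakes on some class of polylogarithmic Littlestone dimension. The characterization extends to oracles that count up to $r$ errors, with $r+\log Q$ in place of $\log Q$. We also show that an $\alpha$-approximate weighted ERM oracle can force $T^{1-O(1/\alpha)}$ mistakes.

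## 1 Introduction

Many learning algorithms reach their concept class only through a solver. The simplest solver decides whether a labeled sample is consistent with some concept. For halfspaces this is a linear program, whereas minimizing the number of errors on an inconsistent sample is NP-hard. It therefore matters which learning tasks can be solved by consistency tests alone.

For realizable data, the two extreme cases are understood. When the examples are i.i.d., polynomially many yes/no tests suffice [7, 9, 17]. When an adversary reveals the instances one at a time, even an oracle that returns a consistent concept can force a number of mistakes exponential in the Littlestone dimension [2, 12].

Transductive online learning [3] lies between these cases. The order of the instances is adversarial, but the whole sequence is announced at the start. The learner can therefore test any labeling of future instances.

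Attias, Hanneke and Ramaswami [2] asked whether this model admits algorithms that make polynomially many calls to a yes/no consistency oracle. Their general algorithm uses $O(T^{d+1})$ calls, which is polynomial only for fixed VC dimension $d$. We settle the question of a budget that is polynomial in both $T$ and $d$. The answer is negative even if the only goal is to be right on $51\%$ of the rounds. With $Q\ge T^2$ calls, the best per-round advantage over a fair coin lies between
$$
\Omega\!\left(\min\left\{1,\frac{\log Q}{d}\right\}\right)
\qquad\text{and}\qquad
O\!\left(\frac{\log Q}{d}\,\log^2\frac Td\right).
$$

### 1.1 Prior work on oracle-efficient online learning

Hazan and Koren [8] showed that optimization oracles do not make general online learning efficient. In the realizable case, Assos et al. [1] and Kozachinskiy and Steifer [12] obtained mistake bounds exponential in the Littlestone dimension, and this dependence is necessary [2, 12]. In those lower bounds, the learner is not given the future instances.

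In the transductive model, Kakade and Kalai [10] obtained sublinear regret from an exact ERM oracle. Cesa-Bianchi and Shamir [5], building on Cover's predictor [6], obtained $O(\sqrt{dT})$. Both methods call the oracle on randomly labeled future instances. They thus need agnostic optimization even when the true labels are realizable.

For the yes/no oracle, Attias, Hanneke and Ramaswami [2] proved that $O(T^{d+1})$ calls give the optimal mistake bound and that $\Omega(T)$ calls are necessary. Recently, Wu [18] proved that polynomially many weighted-ERM calls cannot recover the logarithmic mistake bound of halving. Such a lower bound applies to weaker oracles too. However, by [5], no lower bound against polynomially many exact ERM calls can exceed $O(\sqrt{dT})$. For polylogarithmic $d$, this leaves the whole range from about $\sqrt T$ to $T/2$ open for consistency oracles. We show that the truth is at the top of this range.

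Several of our ingredients are known. Helmbold and Warmuth [9] used random labels and a consistency oracle to predict with an inverse-polynomial advantage. Vadhan [17] and Daskalakis and Golowich [7] gave related weak learners in the batch setting. Lemma 3.3 below is the predictor of [5, 6] applied to a truncated distance. Hiding a random set from a query algorithm by concentration is a standard device in lower bounds for matroids and submodular functions [11, 16].

### 1.2 Contributions and limitations

The main contribution is a family of classes on which the oracle reveals almost nothing about future labels. This holds even though the learner may query every point at any time. The classes consist of total binary concepts and have small Littlestone dimension. The class, the target and the oracle are all fixed before play begins.

We match the resulting lower bound with a predictor whose advantage grows with the logarithm of the number of calls. Theorem 5.1 states both bounds for an oracle that counts up to $r$ errors. Up to logarithmic factors, one unit of error tolerance is worth one doubling of the query budget.

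The same classes defeat approximate optimization. Theorem 5.2 gives $\Omega(T^{1-4/(\alpha-1)})$ mistakes for an $\alpha$-approximate weighted ERM oracle. The $\sqrt{dT}$ guarantee of exact ERM therefore fails for every constant $\alpha>9$, even on realizable data.

There are three limitations. For $Q\ge T^2$, our two bounds on the advantage differ by a factor of $O(\log^2(T/d))$. We do not give an algorithm matching the bound for approximate ERM. Finally, the results concern black-box access and do not exclude efficient algorithms for particular classes.

## 2 The transductive online problem

We identify the announced instances with $[T]=\{1,\dots,T\}$, and a concept with the set $A\subseteq[T]$ on which it equals one. This loses nothing: our algorithms query only the announced instances, and our hard classes have no other points. Logarithms are to base two unless written $\ln$.

An adversary fixes a class $\mathcal H\subseteq 2^{[T]}$ and a target $Y\in\mathcal H$. The learner knows $T$ and a bound $d$ on the VC dimension, but not $\mathcal H$. In round $t$ it makes oracle calls, predicts a bit, and then observes $y_t=\mathbf 1\{t\in Y\}$. It may be randomized and computationally unbounded. It makes at most $Q$ calls in total on every run.

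A *weighted sample* is a pair $w=(w_0,w_1)$ of nonnegative functions on $[T]$, where $w_b(t)$ is the weight of the example $(t,b)$. An *ordinary sample* has integer weights. Define
$$
\operatorname{loss}_w(A)=\sum_{t\in A}w_0(t)+\sum_{t\notin A}w_1(t),
\qquad
\operatorname{opt}_w(\mathcal H)=\min_{A\in\mathcal H}\operatorname{loss}_w(A).
$$

*Tolerant oracles.* For an integer $r\ge0$, the $r$-tolerant oracle takes an ordinary sample and returns $\min\{r+1,\operatorname{opt}_w(\mathcal H)\}$. The case $r=0$ is the yes/no *consistency oracle*. Using $T+1$ such calls, one can find the lexicographically first consistent concept. Our lower bound thus also covers an oracle that returns this concept.

Let $M(T,d,Q,r)$ be the minimax expected number of mistakes with the $r$-tolerant oracle, over classes of VC dimension at most $d$. The optimal *advantage* is
$$
\gamma(T,d,Q,r)=\frac12-\frac{M(T,d,Q,r)}{T}.
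$$

*Approximate ERM oracles.* An $\alpha$-approximate ERM oracle is a fixed map that sends each weighted sample $w$ to some $A\in\mathcal H$ with $\operatorname{loss}_w(A)\le\alpha\operatorname{opt}_w(\mathcal H)$. In particular, it returns a consistent concept whenever one exists.

*Randomization.* Deterministic learners are easy to defeat. Answer yes to every non-contradictory consistency query, and contradict every prediction. A class of $Q+1$ concepts explains the transcript. This argument fails for randomized learners, because the class cannot depend on their queries.

We use three standard facts.

1. A class of VC dimension at most $d$ has at most $(en/d)^d$ patterns on $n\ge d$ points [15].
2. The Littlestone dimension equals the optimal deterministic mistake bound for a known class, and it is at least the VC dimension [13].
3. If one of $m$ experts makes at most $s$ mistakes, weighted majority makes at most $2.41(s+\log m)$ mistakes [14].

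## 3 Predicting with feasibility tests

Both of our predictors divide time into windows of $W=32d$ rounds and treat each window separately. In a final incomplete window they flip a coin. Pseudo-code is given in Appendix A.

### 3.1 Counting patterns in a window

Fix a window. For $z\in\{0,1\}^W$, let $\ell(z)$ be the length of the longest prefix of $z$ that is consistent with $\mathcal H$. Let $\operatorname{dist}(z)$ be the Hamming distance from $z$ to the nearest pattern of $\mathcal H$ on the window.

**Lemma 3.1 (Random labelings).** *For uniformly random $z$,*
$$
\mathbb E\,2^{\ell(z)}\le 2^{W/2}
\qquad\text{and}\qquad
\mathbb P(\operatorname{dist}(z)\ge 4d)\ge\tfrac12 .
$$

*Proof.* The window has at most $N=(32e)^d$ patterns, so $\mathbb P(\ell(z)\ge j)\le N2^{-j}$. Since $W+1\le 33^d$,
$$
\mathbb E\,2^{\ell(z)}\le\sum_{j=0}^W2^j\,\mathbb P(\ell(z)\ge j)\le (W+1)N\le(33\cdot32e)^d\le2^{16d}.
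$$
By Hoeffding's inequality, $z$ is within distance $W/8=4d$ of a fixed pattern with probability at most $e^{-2(3/8)^2W}=e^{-9d}$. The second claim follows from $Ne^{-9d}\le1/2$. ∎

### 3.2 Using many calls

Fix $\beta\in(0,1]$. In each round, the first predictor repeats the following trial. It extends the labels already observed in the window by fair bits, obtaining $z\in\{0,1\}^W$. It draws an independent threshold $J\in\{0,\dots,W\}$ with
$$
\mathbb P(J\le j)=2^{\beta(j-W)}.
$$
It then asks whether the first $J$ bits of $z$ are consistent. At the first positive answer, it predicts the bit of $z$ for the current round.

**Lemma 3.2 (Random threshold tests).** *Each trial succeeds with probability at least $2^{-\beta W}$. The expected number of correct predictions in a window is at least $W(1/2+\beta/6)$.*

*Proof.* Given $z$, a trial succeeds with probability
$$
\mathbb P(J\le\ell(z))=2^{\beta(\ell(z)-W)}\ge2^{-\beta W}.
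$$
The accepted string therefore has the law $\mu(z)\propto2^{\beta\ell(z)}$, conditioned on the observed labels.

Let $y$ be the true labeling of the window, so that $\ell(y)=W$. The $i$th prediction is correct with probability $p_i=\mu(z_i=y_i\mid z_{<i}=y_{<i})$. By Jensen's inequality and Lemma 3.1, uniform $z$ satisfies $\mathbb E\,2^{\beta\ell(z)}\le2^{\beta W/2}$. Hence
$$
\prod_{i=1}^Wp_i=\mu(y)=\frac{2^{\beta W}}{2^W\,\mathbb E\,2^{\beta\ell(z)}}\ge2^{(\beta/2-1)W}.
$$
The inequality of arithmetic and geometric means gives $\frac1W\sum_ip_i\ge2^{\beta/2-1}\ge\frac12+\frac\beta6$. ∎

### 3.3 Using error tolerance

Let $g(z)=\min\{r+1,\operatorname{dist}(z)\}$. One call to the $r$-tolerant oracle evaluates $g$, and changing one bit of $z$ changes $g$ by at most one.

Suppose the labels observed in the window form the string $u$. The second predictor draws a uniform string $v$ of length $W-|u|-1$. It predicts one with probability
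$$
\tfrac12\bigl(1+g(u0v)-g(u1v)\bigr).
$$

**Lemma 3.3 (Truncated distance).** *This predictor makes two calls per round. The expected number of correct predictions in a window is at least $W/2+\frac12\min\{r+1,4d\}$.*

*Proof.* Let $G(u)$ be the mean of $g$ over uniform completions of $u$. Then $G(u)=(G(u0)+G(u1))/2$. If the next label is $b$, the prediction is correct with probability
$$
\tfrac12+\tfrac12\bigl(G(u\bar b)-G(ub)\bigr)=\tfrac12+G(u)-G(ub),
$$
where $\bar b=1-b$. The sum over the window telescopes to $W/2+G(\varnothing)-g(y)$. Realizability gives $g(y)=0$, and Lemma 3.1 gives $G(\varnothing)\ge\frac12\min\{r+1,4d\}$. ∎

## 4 Hiding the future from the oracle

We now construct the hard classes. For each time, the class contains *decoys*, which follow the target up to that time and are sparse afterwards. The aim is for the current decoys to explain every query that later concepts explain. Oracle answers then carry no information about future labels.

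This cannot hold for all queries. If the current decoys imitated every later concept and also left the current label free, the dimension would grow by one in each round.

We therefore force later concepts to vanish on small random sets, called *traps*. A learner that has not seen the traps cannot write down many ones that avoid them. As a result, only sparse queries need to be imitated. A dyadic arrangement limits the cost, in both dimension and number of traps, to logarithmic factors.

### 4.1 Blocks and segments

The parameters are integers $1\le L<T$ and $k\ge1$, and a density $\rho\in(0,1]$. Divide $[T]$ into consecutive blocks $B_1,\dots,B_m$ of length $L$, the last possibly shorter. Put
$$
h=\lceil\log(T/L)\rceil ,
$$
and place the blocks, in order, at the first $m$ leaves of a complete binary tree of depth $h$.

A *segment* is a nonempty set formed by all the rounds below a node that is a right child. A segment is *open at $\tau$* if its first block has index at most $\tau$. It is *pending at $\tau$* if $B_\tau$ lies below its left sibling. These definitions have three consequences.

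- **(S1)** At most $h$ segments are pending at $\tau$. None of them is open at $\tau$, and they partition the rounds after $B_\tau$.
- **(S2)** A segment that is pending at $\tau$ is either pending or open at every $\sigma\ge\tau$.
- **(S3)** Each round belongs to at most $h$ segments.

For (S2), note that a block lying between $B_\tau$ and the start of the segment is still below the segment's left sibling.

### 4.2 The class

For each segment $R$, fix a trap set $P_R\subseteq R$. Fix a target $Y$ disjoint from all trap sets. Let $\mathcal H_\tau$ consist of all $A\subseteq[T]$ such that

- **(H1)** $A$ agrees with $Y$ on $B_1\cup\dots\cup B_{\tau-1}$;
- **(H2)** $A\cap P_R=\varnothing$ for every segment $R$ that is open at $\tau$;
- **(H3)** $|A\cap R|<k$ for every segment $R$ that is pending at $\tau$.

Write $\mathcal H_{\le\tau}=\bigcup_{\sigma\le\tau}\mathcal H_\sigma$ and $\mathcal H=\mathcal H_{\le m}$. No segment is pending at $m$, so $Y\in\mathcal H_m$. Note that $\mathcal H_{\le\tau}$ is determined by the labels before $B_\tau$ and the trap sets of the segments open at $\tau$.

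**Lemma 4.1 (Dimension).** *The Littlestone dimension of $\mathcal H$ is at most $2.41(L+hk)$.*

*Proof.* Use the $m\le2^h$ experts $Y_\tau=Y\cap(B_1\cup\dots\cup B_{\tau-1})$. By (H1), (H3) and (S1), each member of $\mathcal H_\tau$ differs from $Y_\tau$ on at most $L+h(k-1)$ points. Run weighted majority on new points, and answer repeated points from memory. On any sequence realizable by $\mathcal H$, this makes at most $2.41(L+h(k-1)+h)$ mistakes. ∎

### 4.3 Covered queries

Given a weighted sample $w$ and a segment $R$, list the points $t\in R$ with $w_1(t)>0$ in decreasing order of $w_1(t)$. Break ties by index.

Say that $R$ *passes* if, for every $j\ge k$ up to the length of the list, the first $j$ entries include at least $\rho j/2$ members of $P_R$. A segment with fewer than $k$ entries passes automatically. Say that $w$ is *covered at $\tau$* if every segment pending at $\tau$ passes.

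**Lemma 4.2 (Current concepts suffice).** *Suppose that $w$ is covered at $\tau$. Then*
$$
\operatorname{opt}_w(\mathcal H_{\le\tau})\le\left(1+\frac2\rho\right)\operatorname{opt}_w(\mathcal H). \tag{1}
$$
*If, in addition, $w$ is an ordinary sample and $r+1\le\rho k/2$, then*
$$
\min\{r+1,\operatorname{opt}_w(\mathcal H_{\le\tau})\}=\min\{r+1,\operatorname{opt}_w(\mathcal H)\}. \tag{2}
$$

*Proof.* Let $A\in\mathcal H_\sigma$ be optimal in $\mathcal H$. There is nothing to prove if $\sigma\le\tau$, so assume $\sigma>\tau$. Let $\mathcal S$ be the set of segments that are pending at $\tau$ and open at $\sigma$. Form $A'\subseteq A$ by deleting, within each $R\in\mathcal S$, all points that are not among the first $k-1$ entries of its list.

We check that $A'\in\mathcal H_\tau$. Condition (H1) holds because only points after $B_\tau$ were deleted. Condition (H2) holds because segments open at $\tau$ are open at $\sigma$. Condition (H3) holds on $\mathcal S$ by construction. Every other segment pending at $\tau$ is pending at $\sigma$ by (S2), so $A$ already satisfies (H3) there.

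Fix $R\in\mathcal S$. Let $a_1\ge\dots\ge a_n$ be the weights in its list, and put $a_{n+1}=0$. The deletions in $R$ increase the loss by at most $\sum_{j\ge k}a_j$. Let $s_j$ be the number of members of $P_R$ among the first $j$ entries. Since $R$ passes, summation by parts gives
$$
\sum_{t\in P_R}w_1(t)=\sum_{j=1}^n(a_j-a_{j+1})s_j
\ge\frac\rho2\sum_{j=k}^n(a_j-a_{j+1})(j-k+1)
=\frac\rho2\sum_{j=k}^na_j .
$$
The segments in $\mathcal S$ are disjoint, and $A$ avoids their trap sets by (H2). Therefore
$$
\operatorname{loss}_w(A')-\operatorname{loss}_w(A)
\le\frac2\rho\sum_{R\in\mathcal S}\sum_{t\in P_R}w_1(t)
\le\frac2\rho\operatorname{loss}_w(A),
$$
which proves (1).

For (2), there are two cases. If every list in $\mathcal S$ has fewer than $k$ entries, the deletions do not increase the loss, and the two optima are equal. Otherwise, some list contains at least $\rho k/2$ traps, each of weight at least one and each missed by $A$. Both optima are then at least $r+1$. ∎

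### 4.4 Implementing the approximate oracle

Every sample is covered at $m$. Let $\tau(w)$ be the least index at which $w$ is covered. Define $\mathcal O(w)$ to be the lexicographically first minimizer of $\operatorname{loss}_w$ in $\mathcal H_{\le\tau(w)}$.

By (1), $\mathcal O$ is a $(1+2/\rho)$-approximate ERM oracle for $\mathcal H$. It is valid on every input, and its answer does not depend on the round or on earlier calls.

## 5 Mistake analysis

We now prove the two main results.

**Theorem 5.1 (Optimal advantage).** *There are absolute constants $c_1,c_2>0$ such that, for all integers $d\ge1$, $T\ge32d$, $Q\ge4T$ and $r\ge0$,*
$$
c_1\min\left\{1,\frac{r+\log(Q/T)}d\right\}
\;\le\;\gamma(T,d,Q,r)\;\le\;
c_2\,\frac{r+\log Q}d\,\log^2\frac Td .
$$
*The right-hand inequality holds even if the class is promised to have Littlestone dimension at most $d$.*

**Theorem 5.2 (Approximate ERM).** *Let $\alpha\ge5$ and $Q\ge T\ge4$. For every learner making at most $Q$ calls, there are a class of Littlestone dimension $O(\alpha\log T\log Q)$, a target in the class, and an $\alpha$-approximate ERM oracle for which the expected number of mistakes is at least*
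$$
\tfrac12\,T^{\,1-4/(\alpha-1)}-1 .
$$

For the lower bounds, we draw the instance of Section 4 at random. Each $P_R$ contains each point of $R$ with probability $\rho$, independently over points and segments. Given independent fair bits $\xi_1,\dots,\xi_T$, the target is
$$
Y=\Bigl\{t:\ \xi_t=1,\ t\notin\textstyle\bigcup_RP_R\Bigr\}.
$$
The learner has either the oracle $\mathcal O$ or the $r$-tolerant oracle with $r+1\le\rho k/2$.

### 5.1 A run that does not depend on the future

We compare the real run with a *surrogate run*. It uses the same labels and the same coins of the learner, but a call made in a round of $B_\tau$ is answered differently:

- The tolerant oracle is replaced by $\min\{r+1,\operatorname{opt}_w(\mathcal H_{\le\tau})\}$.
- The oracle $\mathcal O$ follows its usual rule, except that every segment not open at $\tau$ is declared to pass.

In the second case, all segments pending at $\tau$ are declared to pass, so the selected index is at most $\tau$. In both cases, the answer uses only the labels before $B_\tau$ and the trap sets of segments open at $\tau$.

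Every segment containing a round of $B_1\cup\dots\cup B_\tau$ is open at $\tau$. Induction over calls and rounds therefore gives the following property.

**(P)** For $t\in B_\tau$, the surrogate run up to and including the prediction in round $t$ is determined by the learner's coins, the bits $\xi_1,\dots,\xi_{t-1}$, and the trap sets of segments open at $\tau$.

### 5.2 Probability that the runs differ

**Lemma 5.3 (Coupling).** *The real and surrogate runs coincide with probability at least $1-QTe^{-\rho k/8}$.*

*Proof.* First suppose that a query $w$ made during $B_\tau$ is covered at $\tau$. We claim that its real and surrogate answers agree. For the tolerant oracle, this is (2).

For $\mathcal O$, both rules select an index at most $\tau$. Consider a segment pending at some $\sigma\le\tau$. By (S2), it is either open or pending at $\tau$. If it is open, both rules apply the same test to it. If it is pending, it passes under both rules. The two rules thus select the same index and return the same concept.

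Consequently, the runs coincide if every query of the surrogate run is covered at the block in which it is made.

Consider the $i$th call of the surrogate run, and fix $\tau$. Condition on the learner's coins, all the bits $\xi_t$, and the trap sets of segments open at $\tau$. By (P), this determines whether the $i$th call occurs during $B_\tau$ and, if so, its query. By (S1), the trap sets of pending segments retain their original distribution.

For a pending segment and $j\ge k$, the number of its traps among the first $j$ entries of its list is therefore $\operatorname{Bin}(j,\rho)$. By the Chernoff bound, this is below $\rho j/2$ with probability at most $e^{-\rho j/8}\le e^{-\rho k/8}$. Pending segments are disjoint, so there are at most $T$ choices of a segment and an index $j$.

The events that the $i$th call occurs during $B_\tau$ are disjoint for different $\tau$. Hence the $i$th call is made and is uncovered with probability at most $Te^{-\rho k/8}$. A union bound over $i\le Q$ completes the proof. ∎

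### 5.3 Mistake computation

**Lemma 5.4 (General lower bound).** *For every learner making at most $Q$ calls, some fixed choice of traps and target gives an expected number of mistakes of at least*
$$
\frac T2(1-\rho)^h-QT^2e^{-\rho k/8}. \tag{3}
$$

*Proof.* By (S3), round $t$ lies in no trap set with probability at least $(1-\rho)^h$. On this event, $y_t=\xi_t$. By (P), the bit $\xi_t$ is independent of the trap sets and the surrogate prediction taken together. The surrogate run therefore makes at least $\frac T2(1-\rho)^h$ mistakes in expectation.

The mistake counts of the two runs differ by at most $T$. Lemma 5.3 now gives (3) on average over the instance. The instance is independent of the learner's coins, so some fixed instance attains at least this average. ∎

**Proof of Theorem 5.1, right-hand inequality.** Put $\Lambda=\log(T/d)\ge5$. We may assume that $d$ exceeds $(r+\log Q)\Lambda^2$ by a large constant factor, since otherwise the claim follows from $\gamma\le1/2$. Choose
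$$
L=\Bigl\lfloor\frac d5\Bigr\rfloor,\qquad
k=\Bigl\lfloor\frac d{5h}\Bigr\rfloor,\qquad
\rho=\frac{2(r+1)+24\ln Q}{k}.
$$
Then $L\ge d/10$, so $h\le\Lambda+\log20\le2\Lambda$. It follows that $k\ge d/(20\Lambda)$ and $\rho\le1$.

By Lemma 4.1, the Littlestone dimension is at most $2.41\cdot2d/5\le d$. We also have $r+1\le\rho k/2$ and $QT^2e^{-\rho k/8}\le QT^2/Q^3\le1$. Since $(1-\rho)^h\ge1-\rho h$, Lemma 5.4 gives
$$
\gamma\le\frac{\rho h}2+\frac1T
\le\frac{20\Lambda^2\bigl(2(r+1)+24\ln Q\bigr)}d+\frac1T .
$$
This has the required form because $T\ge d$. ∎

**Proof of Theorem 5.1, left-hand inequality.** Complete windows contain at least half of the rounds. The predictor of Lemma 3.3 thus has advantage at least $\min\{r+1,4d\}/(128d)$, and it makes at most $2T$ calls.

Next, run the predictor of Lemma 3.2 with
$$
\beta=\min\left\{1,\frac{\log(Q/(2T))}W\right\},
$$
and switch to coin flipping if the budget runs out. Each trial succeeds with conditional probability at least $2T/Q$, and at most $T$ successes are needed. By stochastic domination and the Chernoff bound, the budget runs out with probability at most $e^{-T/4}$.

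The advantage is therefore at least $\beta/12-e^{-T/4}$. This is at least $\beta/24$, because $\beta\ge1/W\ge1/T$ and $e^{T/4}\ge24T$ for $T\ge32$. Finally, $\log(Q/(2T))\ge\frac12\log(Q/T)$. Taking the better of the two predictors proves the claim. ∎

**Proof of Theorem 5.2.** Choose
$$
L=2,\qquad\rho=\frac2{\alpha-1},\qquad k=\Bigl\lceil\frac{24\ln Q}\rho\Bigr\rceil .
$$
Then $\mathcal O$ is $\alpha$-approximate and $h\le\log T$. Lemma 4.1 gives the stated dimension. Since $\rho\le1/2$, we have $1-\rho\ge4^{-\rho}$, and so $(1-\rho)^h\ge T^{-2\rho}$. The last term in (3) is at most one. ∎

### 5.4 Concrete regimes

**Polynomial budgets.** Suppose that $Q\le(dT)^a$ for a constant $a$, and take $d=\lceil\log^4T\rceil$. Theorem 5.1 forces
$$
T/2-O(T/\log T)
$$
mistakes with a consistency oracle. On the same classes, a learner that knows the class makes at most $d$ mistakes. An efficient learner with exact ERM makes $O(\sqrt T\log^2T)$ mistakes [5].

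In particular, polynomially many consistency calls cannot guarantee $\operatorname{poly}(d)\,T^{1-\varepsilon}$ mistakes for any $\varepsilon>0$. Taking instead $T=\lfloor2^{c\,d^{1/3}}\rfloor$, with a small constant $c$ depending on $a$, forces $2^{\Omega(d^{1/3})}$ mistakes at Littlestone dimension $d$.

**A fixed error rate.** Fix $\varepsilon\in(0,1/2)$, and let $d^2\le T\le d^a$ with $d$ large. By Theorem 5.1, making at most $\varepsilon T$ mistakes requires $2^{\Omega(d/\log^2d)}$ consistency calls.

Conversely, $2^{O(d)}$ calls suffice. Use windows of length $bd$ for a large integer constant $b$. List the at most $(eb)^d$ patterns of each window by extending consistent prefixes, as in [2], and run halving. This makes at most $d\log(eb)$ mistakes per window. Enumeration is thus optimal up to a factor of $O(\log^2d)$ in the exponent.

**Approximate optimization.** For constant $\alpha>9$ and polynomial $Q$, Theorem 5.2 gives a mistake exponent greater than $1/2$ at dimension $O(\log^2T)$. For $\alpha=\log^2T$, it gives $(1/2-o(1))T$ mistakes at dimension $O(\log^4T)$.

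**Remark on boosting.** With $r=0$, Lemma 3.3 gives a weak learner with advantage $\Omega(1/d)$ on every announced realizable sequence of length at least $32d$. Consider a procedure that accesses the class only by running this learner polynomially many times, on sequences of polynomial length. It makes polynomially many consistency calls, so it cannot guarantee any fixed error rate below $1/2$. Weak transductive learners therefore cannot be boosted efficiently as black boxes. Online boosting [4] is not in conflict with this, since its weak learners must handle subsequences that were not announced.

## 6 Conclusion

We determined, up to logarithmic factors, how far a transductive online learner with a consistency oracle can improve on random guessing. The advantage is about $(\log Q)/d$. Seeing the instances in advance therefore does not make consistency testing sufficient for efficient online learning. The known efficient reductions optimize over samples that are far from realizable. Our bounds show that this step cannot be replaced by counting a few errors or by a polylogarithmic-factor approximation.

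Two quantitative questions remain. The first is whether the factor $\log^2(T/d)$ in Theorem 5.1 is necessary. The second is whether an $\alpha$-approximate ERM oracle permits $\operatorname{poly}(d)\,T^{1-\Omega(1/\alpha)}$ mistakes with polynomially many calls.

## A Pseudo-code for the predictors

In both procedures, $u$ is the string of labels observed so far in the current window.

**Algorithm 1: Random threshold tests$(u,\beta)$**

1. If the query budget is exhausted, return a fair bit.
2. Extend $u$ by fair bits to $z\in\{0,1\}^W$.
3. Draw $J\in\{0,\dots,W\}$ with $\mathbb P(J\le j)=2^{\beta(j-W)}$.
4. Ask whether $z_1,\dots,z_J$ is a consistent labeling of the first $J$ points of the window.
5. If it is, return $z_{|u|+1}$. Otherwise go to step 1.

**Algorithm 2: Truncated distance$(u)$**

1. Draw $v$ uniformly from $\{0,1\}^{W-|u|-1}$.
2. Call the $r$-tolerant oracle on the window labelings $u0v$ and $u1v$, obtaining $g_0$ and $g_1$.
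3. Return one with probability $(1+g_0-g_1)/2$, and zero otherwise.
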